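# Observable operator models from one basis exchange: a short proof of the reconstruction theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger showed that a stationary, finite-alphabet process of finite dimension has characteristic events, that these determine a unique interpretable observable operator model (OOM), and that its operators are $\tau_a=W_aV^{-1}$ for certain matrices of word probabilities. This article gives a short, self-contained proof. The characteristic events come from a single basis exchange, and the model is read off from the same basis. For ergodic processes, the estimates from one sample path converge almost surely. The original test for the process dimension is invalid. It is replaced here by a rule which, for ergodic processes of finite dimension, is almost surely correct in the limit.

**Zusammenfassung:** Dieser Artikel gibt einen kurzen Beweis von Jaegers Rekonstruktionssatz für stationäre, endlichdimensionale Prozesse über einem endlichen Alphabet. Ein einziger Basisaustausch liefert die charakteristischen Ereignisse. Ist der Prozess zudem ergodisch, so lassen sich Dimension und Modell im Limes fast sicher aus einem Pfad bestimmen.

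## 1 Introduction

The subject of this paper is the main result of Jaeger's report [5]: an OOM can be recovered from finitely many word probabilities by one matrix inversion. In [5] this result is spread over propositions 1–5, definition 4 and equation (16). The proof there constructs characteristic events by a combinatorial argument, and then changes coordinates in a minimal OOM, using the equivalence theory of [6].

Short derivations of the inversion formula are known [4] [11] [12]. They do not supply the characteristic events, whose existence is the longest step in [5]. The new point here is that this step is one basis exchange. The rest then follows by the classical argument with a basis of the Hankel matrix [2] [3] [11]. No result of [5] or [6] is used. Beyond elementary linear algebra and probability we need only the ergodic theorem, and that only for statements about samples.

Section 2 constructs characteristic events and interpretable OOMs. Section 3.1 states the reconstruction theorem and completes its proof. Section 3.2 is a separate matter: it repairs the determination of the process dimension, which does not work as described in [5]. An example follows in section 3.3, and section 4 compares the argument with earlier ones.

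## 2 Characteristic events and interpretable OOMs

Let $(X_t)_{t\ge0}$ be a stationary process with values in a finite alphabet $\Sigma$. Write $P[\bar x]$ for the probability that it begins with the word $\bar x\in\Sigma^*$, and $\varepsilon$ for the empty word. A *$k$-event* is a set $E\subseteq\Sigma^k$. An event standing in place of a word indicates summation, as in $P[\bar xE]=\sum_{\bar u\in E}P[\bar x\bar u]$. Let $\sigma$ be the row vector $(1,\ldots,1)$, and let $e_i$ be the $i$-th unit vector. "Regular" means invertible.

**Definition 1** *Consider a triple $(\mathbb R^d,(\tau_a)_{a\in\Sigma},w_0)$ with $d\times d$ matrices $\tau_a$ and $w_0\in\mathbb R^d$. Put $\tau_{a_1\ldots a_n}=\tau_{a_n}\cdots\tau_{a_1}$ and $\mu=\sum_a\tau_a$. The triple is an* OOM generating $(X_t)$ *if*

$$\sigma\mu=\sigma,\qquad \mu w_0=w_0,\qquad \sigma\tau_{\bar x}w_0=P[\bar x]\quad\text{for all }\bar x\in\Sigma^*.$$

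The last condition includes the usual requirements $\sigma w_0=1$ and $\sigma\tau_{\bar x}w_0\ge0$.

We work with the columns of the Hankel matrix $(P[\bar x\bar u])_{\bar x,\bar u}$, regarded as functions of the past $\bar x$.

**Definition 2** *For a word $\bar u$ and a $k$-event $E$, put $f_{\bar u}(\bar x)=P[\bar x\bar u]$ and $f_E(\bar x)=P[\bar xE]$. Let $F$ be the linear span of all $f_{\bar u}$. The* dimension *of the process is $m=\dim F$.*

If a $d$-dimensional OOM generates the process, then $f_{\bar u}(\bar x)=\sigma\tau_{\bar u}(\tau_{\bar x}w_0)$. Thus every $f_{\bar u}$ is a linear combination of the $d$ coordinates of $\bar x\mapsto\tau_{\bar x}w_0$, and $m\le d$. From now on we assume only that $m$ is finite. We shall construct an OOM of dimension $m$, so $m$ is also the minimal OOM dimension, as in [5].

**Definition 3** *Let $A_1,\ldots,A_m$ partition $\Sigma^k$, $k\ge1$, into non-empty sets, and put*

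$$s(\bar x)=(P[\bar xA_1],\ldots,P[\bar xA_m])^T.$$

1. *The $A_i$ are* characteristic events *if the matrix $V=(s(\bar b_1),\ldots,s(\bar b_m))$ is regular for some words $\bar b_1,\ldots,\bar b_m$.*
2. *An $m$-dimensional OOM is* interpretable *by them if $\sigma\tau_{A_i}v=v_i$ for all $i$ and all $v\in\mathbb R^m$.*

These are the notions of [5]. The first is phrased there with $P[A_i\mid\bar b_j]$, which only rescales the columns of $V$. The second is required there for vectors with $\sigma v=1$, and such vectors span $\mathbb R^m$.

A linear relation among $f_{A_1},\ldots,f_{A_m}$ is the same thing as a vector orthogonal to every $s(\bar x)$. Hence

$$\text{the }A_i\text{ are characteristic}\iff\text{the }s(\bar x)\text{ span }\mathbb R^m\iff\text{the }f_{A_i}\text{ are a basis of }F.\tag{1}$$

**Proposition 1** *Characteristic events exist. All but one of them can be taken to consist of a single word.*

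Proof. Let $F_k$ be the span of the $f_{\bar u}$ with $\bar u\in\Sigma^k$. Since $f_{\bar u}=\sum_af_{\bar ua}$, these spaces increase with $k$, so $F_k=F$ for some $k\ge1$. Extend the nonzero function $f_\varepsilon$ to a basis

$$f_\varepsilon,\ f_{\bar u_1},\ \ldots,\ f_{\bar u_{m-1}}\qquad(\bar u_i\in\Sigma^k)$$

of $F$. Put $A_i=\{\bar u_i\}$ for $i<m$, and let $A_m$ be the rest of $\Sigma^k$. Then

$$f_{A_m}=f_\varepsilon-f_{\bar u_1}-\cdots-f_{\bar u_{m-1}},$$

so exchanging $f_\varepsilon$ for $f_{A_m}$ gives a basis again. In particular $A_m\ne\emptyset$, and (1) applies. □

**Proposition 2** *For any characteristic events $A_1,\ldots,A_m$, exactly one OOM generating $(X_t)$ is interpretable by them. It satisfies*

$$w_0=s(\varepsilon),\qquad \tau_as(\bar x)=s(\bar xa)\quad\text{for all }a\in\Sigma,\ \bar x\in\Sigma^*.\tag{2}$$

Proof. The $i$-th coordinate of $s(\bar xa)$ is $f_{aA_i}(\bar x)$. Expand $f_{aA_i}\in F$ in the basis $f_{A_1},\ldots,f_{A_m}$, and take the coefficients as the $i$-th row of $\tau_a$. With $w_0=s(\varepsilon)$, this gives (2). Because the $A_i$ partition $\Sigma^k$, it follows that

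$$\sigma\tau_{\bar u}s(\bar x)=\sigma s(\bar x\bar u)=P[\bar x\bar u].\tag{3}$$

For $\bar x=\varepsilon$ this reads $\sigma\tau_{\bar u}w_0=P[\bar u]$. Summing (3) over $\bar u\in A_i$, and over $\bar u\in\Sigma$, gives $\sigma\tau_{A_i}v=v_i$ and $\sigma\mu v=\sigma v$ for all $v=s(\bar x)$, hence for all $v$ by (1). Stationarity gives $\mu w_0=\sum_as(a)=w_0$. So we have an interpretable OOM generating $(X_t)$.

Conversely, in any such OOM the $i$-th coordinate of $\tau_{\bar x}w_0$ is $\sigma\tau_{A_i}\tau_{\bar x}w_0=P[\bar xA_i]$. Thus $\tau_{\bar x}w_0=s(\bar x)$, which implies (2). By (1), equation (2) determines the OOM. □

## 3 Reconstruction from data

Suppose a sample $S=X_0\ldots X_{N-1}$ is observed. For an $\ell$-event $E$, let

$$\tilde P_T[E]=\frac1T\,\#\{0\le t<T: X_t\ldots X_{t+\ell-1}\in E\}.$$

We write $\tilde P[E]$ when all $T=N-\ell+1$ windows of $S$ are used. We need Birkhoff's ergodic theorem in the following form: if the stationary process $(X_t)$ is ergodic, then $\tilde P_T[E]\to P[E]$ almost surely as $T\to\infty$.

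### 3.1 Recovering the operators

**Theorem (Jaeger's reconstruction theorem)** *Let $(X_t)$ be a stationary process of finite dimension $m$ over a finite alphabet. Then it has characteristic events, and for every choice $A_1,\ldots,A_m$ of them the following statements hold.*

1. *Exactly one OOM generating $(X_t)$ is interpretable by the $A_i$. It has minimal dimension, and $\tau_{\bar x}w_0=(P[\bar xA_i])_i$ for every word $\bar x$. In particular, $w_0=(P[A_i])_i$.*
2. *There are words $\bar b_1,\ldots,\bar b_m$ for which $V=(P[\bar b_jA_i])_{i,j}$ is regular. For any such words, with $W_a=(P[\bar b_jaA_i])_{i,j}$,*
$$\tau_a=W_aV^{-1}.\tag{4}$$
3. *Fix such words, and form $\tilde w_0,\tilde V,\tilde W_a$ with $\tilde P$ in place of $P$. If the process is ergodic, then almost surely $\tilde V$ is regular for all large $N$, and $\tilde w_0\to w_0$ and $\tilde W_a\tilde V^{-1}\to\tau_a$.*

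Proof. Existence and statement 1 are propositions 1 and 2, together with the bound $m\le d$. Suitable words $\bar b_j$ exist by definition 3, and (2) at $\bar x=\bar b_1,\ldots,\bar b_m$ says $\tau_aV=W_a$. Statement 3 follows from the ergodic theorem and the continuity of matrix inversion. □

Ergodicity is not mentioned in [5], but statement 3 needs it. Consider the process which is $aaa\ldots$ with probability $p\in(0,1)$ and $bbb\ldots$ otherwise. It has dimension 2, and no estimator can recover $p$ from one path.

### 3.2 Finding the process dimension

To apply (4) one needs $m$, the $A_i$ and the $\bar b_j$. In [5, section 4.1], $m$ is computed by enlarging matrices of word probabilities until their rank stops growing. An erratum [8] reports Schönhuth's observation that the proof of the underlying proposition 7 is flawed. In fact, no procedure which halts after reading finitely many word probabilities can find $m$ for all processes of finite dimension.

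To see this, toss a fair coin $L$ times, and let each later bit repeat the bit $L$ places before it with probability $3/4$. This is a stationary ergodic Markov chain of order $L$. Its Hankel matrix has finitely many rows up to scaling, so its dimension is finite. The dimension exceeds 1, since $m=1$ would force $P[\bar x\bar u]=P[\bar x]P[\bar u]$. Yet on words of length at most $L$ the process agrees with the fair coin, which has dimension 1. A procedure that halts correctly on the coin therefore errs for large $L$. The algorithm of [5] already errs for $L=4$.

Two things remain possible. First, an upper bound on $m$ reduces the search to a finite one, by a standard argument.

**Proposition 3** *In proposition 1 one can take $k=\max(1,m-1)$. For any characteristic events, the $\bar b_j$ can be chosen of length less than $m$. If $d\ge m$, then the matrix $(P[\bar x\bar u])_{|\bar x|,|\bar u|<d}$ has rank $m$.*

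Proof. The space $F_{k+1}$ is spanned by the functions $\bar x\mapsto f(\bar xa)$ with $f\in F_k$, $a\in\Sigma$. The span $R_k$ of the $s(\bar x)$ with $|\bar x|\le k$ satisfies $R_{k+1}=R_0+\sum_a\tau_aR_k$. So each of these two increasing chains is constant from its first repetition on. Both start in dimension 1, whence $F_{m-1}=F$ and $R_{m-1}=\mathbb R^m$. This gives the first two claims. The third follows because evaluation at $\bar b_1,\ldots,\bar b_m$ is injective on $F$. □

Second, even without a bound, everything can be found from the sample in the limit. A *candidate of size $r$* is a partition $A_1,\ldots,A_r$ of some $\Sigma^k$, $k\ge1$, together with words $\bar b_1,\ldots,\bar b_r$. Call it *regular* if its matrix $V=(P[\bar b_jA_i])_{i,j}$ is regular. Fix an enumeration of all candidates, and select one from $S$ as follows.

1. Let $n$ be the largest integer with $2^n+n\le N$. Of the first $n$ candidates, examine those with $r\le n$ and $|\bar b_j|+k\le n$ for all $j$.
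2. Estimate their matrices with $\tilde P_{2^n}$, and accept those with $|\det\tilde V|>1/n$.
3. Among the accepted candidates of largest size, select the first. If none is accepted, make no selection.

The rule is justified by a variance bound which is uniform over events.

**Proposition 4** *For a stationary ergodic process of finite dimension there is a constant $C$ such that $\operatorname{Var}\tilde P_T[E]\le2(\ell+C)/T$ for all $\ell,T\ge1$ and all $\ell$-events $E$.*

Proof. Take an interpretable OOM and a regular $V$ from the theorem, and put $\Pi=w_0\sigma$. Then $\mu\Pi=\Pi\mu=\Pi^2=\Pi$.

The entries of $\mu^tV$ are the probabilities $P[\bar b_j\Sigma^tA_i]$. By the ergodic theorem and dominated convergence, their Cesàro means tend to $P[\bar b_j]P[A_i]$, which are the entries of $\Pi V$. Hence the powers $\mu^t$ are bounded and have Cesàro limit $\Pi$.

The matrix $G=I-\mu+\Pi$ is regular. Indeed, $Gv=0$ gives $\Pi v=\Pi Gv=0$, so $\mu v=v$, and taking Cesàro means yields $v=\Pi v=0$. Since $(\mu^t-\Pi)G=\mu^t-\mu^{t+1}$, we get

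$$\sum_{t=0}^{q-1}(\mu^t-\Pi)=(I-\mu^q)G^{-1}.$$

Let $Y_t$ be the indicator of $X_t\ldots X_{t+\ell-1}\in E$. Then

$$\operatorname{Cov}(Y_0,Y_{\ell+t})=P[E\Sigma^tE]-P[E]^2=\sigma\tau_E(\mu^t-\Pi)s(E),$$

and therefore

$$\sum_{t=0}^{q-1}\operatorname{Cov}(Y_0,Y_{\ell+t})=(\sigma\tau_EV)\,V^{-1}(I-\mu^q)G^{-1}\,s(E).$$

The two outer vectors, $(P[\bar b_jE])_j$ and $(P[EA_i])_i$, have entries in $[0,1]$. So this sum is bounded in absolute value by a constant $C$ independent of $E$, $\ell$ and $q$. The covariances at lags $0,\ldots,\ell-1$ are at most 1 each. Consequently

$$\operatorname{Var}\sum_{t<T}Y_t\le2\sum_{t<T}\ \sum_{t\le t'<T}\operatorname{Cov}(Y_t,Y_{t'})\le2T(\ell+C).\quad\Box$$

**Proposition 5** *For a stationary ergodic process of finite dimension $m$, almost surely the rule selects the first regular candidate of size $m$ for all large $N$. The estimates $\tilde w_0$ and $\tilde W_a\tilde V^{-1}$, formed from $S$ with the selected candidate, converge almost surely to an interpretable OOM generating the process.*

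Proof. At stage $n$ at most $n^3$ matrix entries are estimated. Let $\Delta_n$ be the sum of their absolute errors. The estimates are unbiased, so proposition 4 gives $\mathbb E\Delta_n\le n^3\sqrt{2(n+C)2^{-n}}$. Thus $\sum_nn\Delta_n$ has finite expectation, and $n\Delta_n\to0$ almost surely.

The absolute value of a determinant is at most the product of the $\ell^1$-norms of its columns. For an examined candidate, all columns of $V$ and $\tilde V$ have $\ell^1$-norm at most 1. Replacing one column at a time therefore gives $|\det\tilde V-\det V|\le\Delta_n$.

It follows that from some stage on only regular candidates are accepted, and that each fixed regular candidate is accepted at all sufficiently late stages. A regular candidate has size at most $m$, because its functions $f_{A_i}\in F$ are linearly independent. One of size $m$ exists by proposition 1. This proves the first claim, and statement 3 of the theorem gives the second. □

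### 3.3 An example

Let $m\ge2$, and repeat the word $a^{m-1}b$ periodically, starting at a uniformly random phase. Every row of the Hankel matrix is a combination of the $m$ distributions belonging to the phases, so the dimension is at most $m$.

Take $\bar b_j=ba^{j-1}$ for $j=1,\ldots,m$. Each has probability $1/m$ and determines the next $m-1$ letters. These form the word $\bar u_1=a^{m-1}$ for $j=1$, and $\bar u_j=a^{m-j}ba^{j-2}$ for $j\ge2$. As in proposition 1, put $A_i=\{\bar u_i\}$ for $i<m$, and let $A_m$ be the rest of $\Sigma^{m-1}$. Then $V=I/m$, so the dimension is exactly $m$. Formula (4) gives

$$\tau_ae_j=e_{j+1}\quad(j<m),\qquad \tau_be_m=e_1,$$

and all other columns are zero.

For $k<m$, only $k+1$ words of length $k$ occur in this process. Every characteristic event must contain one of them, so the length $m-1$ in proposition 3 cannot be lowered.

## 4 Discussion

The reconstruction theorem is Jaeger's [5]; see also the journal account [7]. The existence proof in [5] starts from $m$ words of possibly different lengths and extends them to $k$-events. It orders these events by inclusion, shows that none is exhausted by the smaller ones, and makes them disjoint. Finally it adds the uncovered words to one of the events, chosen by a case distinction and a sign argument.

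Proposition 1 replaces this construction. Words of equal length are disjoint from the start. Since the basis begins with $f_\varepsilon$, which is the sum over all of $\Sigma^k$, the uncovered words themselves form the last event. Signs play no role. I have not seen characteristic events obtained in this way elsewhere.

Proposition 2 needs no minimal model to start from, no change of coordinates and no equivalence theorem. Its method is old. Defining operators by expanding shifted rows or columns of a Hankel matrix in a basis is the argument of Carlyle and Paz [2] and Fliess [3]. In the version of Beimel et al. [1], the basis also begins with the empty word, there in order to fix the initial vector.

The closest earlier derivation is that of Singh, James and Rudary [11], who obtain predictive state representations from a column basis. Their basis words need not form a partition. For the passage to interpretable OOMs they rely on Jaeger's result [11, theorem 8], and they mention conversion algorithms without giving them. The learning equations of Hsu, Kakade and Zhang [4] and of Thon and Jaeger [12] work with general linear coordinates, so they do not produce a partition either. Thus the shortest earlier route to the full theorem that I know combines one of these derivations with Jaeger's construction of the events. The gain over that route is proposition 1, together with the fact that, by (1), one basis serves for both the events and the operators.

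The ingredients of section 3.2 also have precedents. A fixed threshold on determinants is used heuristically in [5, section 4.3]. Lehéricy [10] proves consistency of order estimation by spectral thresholding for hidden Markov models. The matrix $G^{-1}$ is the OOM analogue of the fundamental matrix of a Markov chain [9].

Two practical questions are not addressed here:

1. Proposition 1 makes $V$ regular, but not necessarily well conditioned. Which partitions give the smallest estimation error?
2. Proposition 5 is asymptotic, and at finite $N$ the estimated operators need not form a valid OOM. How should the dimension be selected from short samples?

## References

[1] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[2] J.W. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1):26–40, 1971.

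[3] M. Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.

[4] D. Hsu, S.M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

[5] H. Jaeger. Observable operator models II: Interpretable models and model induction. Arbeitspapiere der GMD 1083, GMD, Sankt Augustin, 1997.

[6] H. Jaeger. Observable operator models and conditioned continuation representations. Arbeitspapiere der GMD 1043, GMD, Sankt Augustin, 1997.

[7] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[8] H. Jaeger. Erratum notification for [5], October 29, 2007. https://www.ai.rug.nl/minds/uploads/OOM_techrep2_erratum.pdf

[9] J.G. Kemeny and J.L. Snell. *Finite Markov Chains*. Van Nostrand, Princeton, 1960.

[10] L. Lehéricy. Consistent order estimation for nonparametric hidden Markov models. arXiv:1606.00622, 2016.

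[11] S. Singh, M.R. James, and M.R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4167.

[12] M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations – a unified learning framework. *Journal of Machine Learning Research*, 16:103–147, 2015.
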